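# New Upper Bound for #XSAT in Terms of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for counting the models of an exact satisfiability formula (#XSAT) with $n$ variables. Its running time is governed by the maximum entropy $H\le n$ of a fractional model. The time is $O^*(2^{o(H)})$ whenever $H\ge n^{1-o(1)}$. In particular, the models with at most $k$ true variables can be counted in $O^*((en/k)^{o(k)})$ time whenever $n^{1-o(1)}\le k\le n$. On every formula the time is $O^*(2^{O(n\sqrt{\log\log n/\log n})})$, which improves the bound $O^*(2^{O(n\log\log n/\sqrt{\log n})})$ of Chen, Jiang and Zhu. The algorithm uses the Ring CSP algorithm from a recent preprint of Gaspers as a subroutine.

## Introduction

Upper bounds for hard counting problems are usually stated in the number $n$ of variables and compared with the $2^n$ steps of exhaustive search. For exact satisfiability this comparison can mislead. Suppose, for example, that the variables are covered by $n/\log n$ clauses of length $\log n$, and that there are any number of further clauses. Then only $2^{n\log\log n/\log n}$ assignments need to be tried, so an algorithm can be subexponential in $n$ and still lose to exhaustive search. It is therefore worth seeking bounds that are subexponential in the logarithm of the actual search space.

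#XSAT asks how many assignments make exactly one literal true in every clause of a formula in conjunctive normal form. The problem is #P-complete, and it includes counting exact covers and exact hitting sets.

The early algorithms for #XSAT take exponential time. Dahllöf and Jonsson (2002) obtained $O(1.7548^n)$, Dahllöf et al. (2004) obtained $O(1.2190^n)$, and Zhou and Yin (2011) obtained $O(1.1995^n)$. Later, Hoi et al. (2020) reached $O(1.1120^n)$ for clauses of length at most three. In 2026, preprints of OpenAI and Anthropic gave subexponential algorithms for counting the satisfying assignments of formulae of fixed width. From the first of these, Chen et al. (2026) derived the bound $O^*(2^{O(n\log\log n/\sqrt{\log n})})$ for #XSAT, in polynomial space. This is the best bound we know of in the literature. Gaspers (2026) extended the Anthropic method to constraints with values in a ring. Kundu et al. (2026) used compact encodings of small solutions to obtain algorithms subexponential in the solution size for other problems, such as hitting sets of fixed width.

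The aim of this paper is to replace $n$ by the maximum entropy $H$ of a fractional model. Exhaustive search can be done in $O^*(2^{O(H)})$ time. We obtain the bound

$$O^*\big(2^{O(H\lambda\sqrt\delta)}\big),\qquad \delta=\frac{\log((n\log n)/H)}{\log n},\qquad \lambda=\log\big(2+\min\{\log(n/H),1/\delta\}\big),$$

with no restriction on the number or the length of the clauses. The exponent is $o(H)$ for $H\ge n^{1-o(1)}$, and it is always $O(n\sqrt{\log\log n/\log n})$. We bound time only.

The algorithm replaces the clauses by $O(H)$ parity equations. It places equations and variables on a grid so that, after a correction of low rank, each equation shares many grid coordinates with each of its variables. The count then reduces to instances of Gaspers's theorem with total width $O(H\lambda)$.

Several ingredients come from earlier work.

- Maximum entropy is used to count integer points by Barvinok and Hartigan (2010).
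- Keeping a basis of the clause equations follows Jansen and Pieterse (2019).
- Removing unwanted assignments by parity equations goes back to Valiant and Vazirani (1986).
- Our low-rank correction truncates a polynomial by degree, as in the non-rigidity results of Alman and Williams (2017) and Dvir and Edelman (2019).
- Random grouping, and choosing a grid direction separately for each term of an expansion, appear in the Anthropic method as presented by Gaspers. His bound in the number of variables also works modulo a power of two.

## Problem Definitions

Let $F$ be a formula with $n\ge4$ variables and $m$ clauses, and let $|F|\ge n$ be its length. We identify *true* with 1 and *false* with 0. For a clause $C$, let $s_C(x)$ be the sum of its literals, where $\neg x_v$ is read as $1-x_v$. A *model* is an $x\in\{0,1\}^n$ with $s_C(x)=1$ for every $C$. We write $M(F,k)$ for the number of models with at most $k$ true variables. Thus #XSAT asks for $M(F)=M(F,n)$.

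Logarithms are binary, and $\mathrm{ent}(p)=-p\log p-(1-p)\log(1-p)$. The *fractional models* form the polytope

$$P=\Big\{p\in[0,1]^n:\ s_C(p)=1\text{ for all }C,\ \sum_v p_v\le k\Big\}.$$

The *entropy* $H$ of $(F,k)$ is the maximum of $\sum_v\mathrm{ent}(p_v)$ over $P$. If this maximum is below 1, or $P$ is empty, we put $H=1$. Hence $1\le H\le n$.

A *tally* is a function $\tau(x)=\sum_v\tau_v(x_v)$ with nonnegative integer summands and values at most $|F|$. Examples are $\sum_Cs_C(x)$, the number of true variables, and the number of disagreements with a partial assignment. Tallies remain tallies when variables are negated.

**Estimating the Running Time**

The notation $O^*$ hides a factor polynomial in $|F|$. For $1\le h\le n$ put

$$Q=\frac{n\log n}{h},\qquad \delta=\frac{\log Q}{\log n},\qquad \lambda=\log\big(2+\min\{\log(n/h),1/\delta\}\big),\qquad \Phi(h)=h\lambda\sqrt\delta. \tag{1}$$

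An instance of *Ring CSP* has variables with finite domains, and constraints that map the assignments of their variables to a commutative ring. Its *partition function* is the sum, over all assignments, of the product of the constraint values. The *width* of a variable is the logarithm of its domain size. The width of a constraint is the sum of the widths of its variables. The following is the only result from the 2026 preprints on which our proofs depend.

**Ring CSP Theorem** (Gaspers 2026, Theorem 27). Suppose the constraint widths are at most $B$ and sum to $\Lambda$. After the constraint tables have been read, the partition function can be computed deterministically with $2^{O(\Lambda/\sqrt{\log(2+\Lambda/B)})}$ operations. A ring operation counts as one operation, and the constant does not depend on the ring.

This exponent increases with $\Lambda$, so an upper bound on $\Lambda$ suffices. We also use the standard estimate $\sum_{i\le J}\binom Ni\le(eN/J)^J$ for $0<J\le N$.

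## Algorithm for Solving #XSAT

We first give three reduction principles. We then describe two functions that count solutions of parity equations, and finally the main algorithm.

## Reduction Principles

The first principle turns clauses into equations over $\mathbb F_2$.

**Parity Principle.** An assignment $x$ is a model if and only if every $s_C(x)$ is odd and $\sum_Cs_C(x)=m$.

Indeed, $m$ nonnegative odd integers sum to $m$ exactly when they all equal 1.

The second principle gives every model a short description. For integer weights $w_v\ge1$ and a set $Y$ of variables, write

$$w(x)=\sum_vw_vx_v,\qquad \mathrm{mass}(Y)=\sum_{v\in Y}2^{-w_v}.$$

The number of subsets of $Y$ of weight at most $W$ is at most

$$2^W\prod_{v\in Y}(1+2^{-w_v})\le2^{W+2\,\mathrm{mass}(Y)}. \tag{2}$$

This family is closed under deletion of elements, so it can be listed in polynomial time per member.

**Theorem 1 (Weight Principle).** Suppose $P$ is nonempty. In polynomial time we can negate some variables and find integers $h$ and $w_v$ with the following properties:

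1. $H\le h\le\min\{n,13H\}$ and $1\le w_v\le\lceil\log n\rceil$;
2. the total mass is at most $h$;
3. every model counted by $M(F,k)$ satisfies $w(x)\le h$ in the new variables.

Proof. Let $K$ be the convex hull of the pairs $(i,2^{1-i})$ and $(2^{1-i},i)$ for $1\le i\le\lceil\log n\rceil$. Every $(a,b)\in K$ satisfies

$$2^{-a}+2^{-b}\le1. \tag{3}$$

For the listed pairs this follows from $2^{-y}\le1-y/2$ on $[0,1]$, and it extends to $K$ by convexity. Put

$$\theta=\min_{((a_v,b_v))_v\in K^n}\ \max_{p\in P}\ \sum_v\big(a_vp_v+b_v(1-p_v)\big).$$

Dualizing the inner maximum gives a linear program, so we can find $\theta$ and a minimizer in polynomial time. By the minimax theorem,

$$\theta=\max_{p\in P}\sum_v\varphi(p_v),\qquad \varphi(p)=\min_{(a,b)\in K}\big(ap+b(1-p)\big).$$

Gibbs' inequality and (3) give $\varphi(p)\ge\mathrm{ent}(p)$. For $p\le1/2$, take $i=\min\{\lceil\log(1/p)\rceil,\lceil\log n\rceil\}$. Then $ip\le2\,\mathrm{ent}(p)$ and $2^{1-i}\le2\,\mathrm{ent}(p)+2/n$. By symmetry, $\varphi(p)\le4\,\mathrm{ent}(p)+2/n$ for all $p$. As $\theta>0$, the integer $h=\lceil2\theta\rceil$ satisfies $H\le h\le8H+5\le13H$.

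Negate variables so that $a_v\ge b_v$ for all $v$, and put $w_v=\lceil a_v\rceil$. By (3), $a_v\ge1$ and $2^{-w_v}\le1-2^{-b_v}\le b_v$. Since $P$ is nonempty, the total mass is at most $\sum_vb_v\le\theta$. A counted model lies in $P$, so $w(x)\le2\sum_va_vx_v\le2\theta$.

Finally, if $h>n$, we use $h=n$ and $w_v=1$ instead. □

By (2), at most $2^{3h}$ assignments satisfy $w(x)\le h$.

The third principle concerns matrices. Let $G=(\mathbb F_2^\kappa)^\rho$. An element of $G$ is a *position*, and it has $\rho$ *coordinates*, each in $\mathbb F_2^\kappa$. Suppose every row and column of a matrix over $\mathbb F_2$ has a position. By an *entry* we always mean a nonzero entry. Its *type* is the set of coordinates in which the positions of its row and column differ. The matrix is *local* if the type of every entry has size at most $3\rho/4$.

**Theorem 2 (Locality Principle).** Suppose a matrix $A$ has at most $\mu$ entries for each pair of a row position and a column position. Then $A=L+R$, where $L$ is local and

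$$\operatorname{rank}R\le\mu|G|^2e^{-\rho/8}.$$

The decomposition can be found in time polynomial in $\mu$, $|G|$ and the size of $A$.

Proof. Number the entries belonging to each pair of positions. Fix $a\in G$ and $1\le i\le\mu$. Let $A_{a,i}$ contain, for each $I\in G$, the $i$-th entry with row position $I$ and column position $I+a$, if it exists. Then $A=\sum_{a,i}A_{a,i}$.

Let $T_a$ be the $G\times G$ matrix with ones at $(I,I+a)$. We have $A_{a,i}=\Gamma T_a\Gamma'$, where each selected entry $(u,v)$ with row position $I$ contributes a one to $\Gamma$ at $(u,I)$ and a one to $\Gamma'$ at $(I+a,v)$.

Let $S_0$ be the set of nonzero coordinates of $a$. Write $a=\sum_{t\in S_0}a^{(t)}$, with $a^{(t)}$ supported on coordinate $t$. The matrices $\Delta_t=1+T_{a^{(t)}}$ commute and have square zero. With $\Delta_S=\prod_{t\in S}\Delta_t$,

$$T_a=\prod_{t\in S_0}(1+\Delta_t)=\sum_{S\subseteq S_0}\Delta_S=T^{\rm low}+T^{\rm high},$$

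where $T^{\rm low}$ collects the terms with $|S|\le3\rho/4$. The matrix $\Delta_S$ only connects positions that agree outside $S$. The matrices $\Gamma$ and $\Gamma'$ only connect a row or column to its own position. So $\Gamma T^{\rm low}\Gamma'$ is local.

Choose one representative $I$ from each coset of the span of the $a^{(t)}$, and let $\mathbf e_I$ be its unit vector. The vectors $\Delta_S\mathbf e_I$ with $S\subseteq S_0$ form a basis of $\mathbb F_2^G$. Each product $\Delta_S\Delta_{S'}$ is zero or $\Delta_{S\cup S'}$. Hence the image of $T^{\rm high}$ lies in the span of the basis vectors with $|S|>3\rho/4$. Since $|S_0|\le\rho$, Hoeffding's inequality bounds their number by $|G|e^{-\rho/8}$. Summing over the at most $\mu|G|$ pairs $(a,i)$ proves the theorem. □

**Helpful Functions**

Fix $h$ and $w$ from Theorem 1, and define $Q,\delta,\lambda$ by (1). In this subsection we assume that $\delta\le10^{-4}$ and that $n\ge n_0$, a sufficiently large absolute constant. Put

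$$\rho=\lceil40\log Q\rceil,\qquad \kappa=\Big\lfloor\frac{\log n}{20\rho}\Big\rfloor,\qquad \ell=\lceil3\log\kappa\rceil .$$

Then

$$\log n\le Q\le n^{0.0001},\qquad h\ge n^{0.9999},\qquad 12\le\kappa=\Theta(1/\delta),\qquad 2^\rho\le|G|\le n^{1/20}.$$

We call a factor *affordable* if it is $2^{O(h\sqrt\delta)}$. The factors $2^{O(\sqrt n\log n)}$, $2^{O(h/\log n)}$ and $2^{O(h\log\kappa/\kappa)}$ are all affordable.

Let $\mathcal X$ be the set of assignments with $w(x)\le h$ for which three given tallies $\tau_1,\tau_2,\tau_3$ lie in given intervals. We consider matrices with $6h$ rows and one column for each variable. Split the rows, and separately the columns, into $\lceil\sqrt n\rceil$ *groups* of size at most $7\sqrt n$.

A *profile* $W$ prescribes the weight of $x$ in each column group. Each prescribed value is at most the weight of that group, and the values sum to at most $h$. Let $\mathcal X_W$ be the set of members of $\mathcal X$ with profile $W$.

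A *placement* gives every group a position, which its rows or columns inherit. Let $W_I$ be the total prescribed weight at position $I$. The *load* of $I$ is

$$(\text{number of rows at }I)+W_I+2\,\mathrm{mass}(\text{columns at }I).$$

The loads sum to at most $9h$. The placement is *balanced* if each load is at most $10h/|G|$.

The first function takes a profile, a balanced placement, a local matrix $L$, and vectors $c,\sigma$ over $\mathbb F_2$. It returns the integer

$$N=\sum_{x\in\mathcal X_W:\ Lx=c}(-1)^{\sigma\cdot x}. \tag{4}$$

Figure 1 outlines the function, and the proof of Theorem 3 specifies each step.

---

Function *Local*$(L,c,\sigma)$
1. Expand $2^{6h}N$ modulo $2^{10h}$, and group the terms by their numbers of entries of each type.
2. For each such histogram, divide the types into $\ell$ levels and a remainder.
3. Express the contribution of the histogram through Ring CSP instances.
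4. Evaluate the instances, combine the results, and return $N$.

Figure 1: Function *Local*

---

**Theorem 3.** Function *Local* computes (4) in $O^*(2^{O(\Phi(h))})$ time.

Proof. We go through the four steps.

*Step 1.* Writing the condition $Lx=c$ as a character sum gives

$$2^{6h}N=\sum_{\xi\in\{0,1\}^{6h}}\ \sum_{x\in\mathcal X_W}(-1)^{\sigma\cdot x+c\cdot\xi}\prod_{(u,v)\text{ entry of }L}(1-2\xi_ux_v).$$

Call $(\xi,x,E)$ a *configuration* if $x$ has profile $W$ and $E$ is a set of entries of $L$ with $\xi_u=x_v=1$ for all $(u,v)\in E$. Its *sign* is $(-1)^{\sigma\cdot x+c\cdot\xi}$. Its *histogram* $j=(j_S)$ records the number of entries of $E$ of each type $S$. Write $|j|=\sum_Sj_S$.

Let $Z_j$ be the sum of the signs of the configurations with histogram $j$ and $x\in\mathcal X_W$. Expanding the product gives

$$2^{6h}N\equiv\sum_{|j|<10h}(-2)^{|j|}Z_j\pmod{2^{10h}}. \tag{5}$$

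Since $|2^{6h}N|\le2^{9h}$, this residue determines $N$. There are at most $(10h)^{2^\rho}$ histograms in (5), which is affordable. It remains to compute one $Z_j$ exactly.

*Step 2.* Every type omits at least a quarter of the coordinates. So in any multiset of types, some coordinate is omitted by at least a quarter of the members. Start with the multiset described by $j$. Choose such a coordinate $t_1$, delete the members that omit it, and repeat to obtain $t_1,\dots,t_\ell$. Once the multiset is empty, choose arbitrarily.

The *level* of an entry of $L$ is the least $i$ such that its type omits $t_i$. If there is no such $i$, the entry is *late*. A configuration with histogram $j$ has at most

$$N_i=10h(3/4)^{i-1}$$

entries of level $i$, and at most $10h(3/4)^\ell\le10h/\kappa$ late entries.

For $\beta\in\mathbb F_2^\kappa$, let *block* $(i,\beta)$ be the set of positions whose coordinate $t_i$ equals $\beta$. The row and column of an entry of level $i$ lie in the same such block.

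*Step 3.* We enumerate the following data:

- nonnegative integers $u_{I,i}$ and $s_{I,i}$, for $I\in G$ and $i\le\ell$, with $\sum_Iu_{I,i}\le N_i$ and $\sum_Is_{I,i}\le N_i$;
- sets of rows $U'\subseteq U$ with $|U|\le10h/\kappa$.

There are $n^{O(\ell|G|)}2^{O(h\log\kappa/\kappa)}$ choices, which is affordable. For each choice we build a Ring CSP instance. Its values are integer polynomials in indeterminates $z_1,z_2,z_3$ and $y_S$, one for each type $S$.

There is a CSP variable $\alpha_{I,i}$ for each position $I$ and level $i$. Its value consists of a set of $u_{I,i}$ rows at $I$ and a set of $s_{I,i}$ columns at $I$, the latter of weight at most $W_I$. We say that these rows and columns are *marked*. Instances with an empty domain contribute zero and are skipped.

The *position constraint* of $I$ has variables $\alpha_{I,1},\dots,\alpha_{I,\ell}$. Its value is

$$\sum\ \prod_{\text{rows }u\text{ at }I}(-1)^{c_u\xi_u}\ \prod_{\text{columns }v\text{ at }I}\Bigg((-1)^{\sigma_vx_v}\prod_{r=1}^3z_r^{\tau_{r,v}(x_v)}\prod_{\substack{(u,v)\text{ late}\\u\in U'}}\big(1+y_{\mathrm{type}(u,v)}x_v\big)\Bigg).$$

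The sum is over the values of $\xi$ and $x$ at $I$ that give the prescribed group weights and equal 1 on all marked rows, all marked columns, and all rows of $U$ at $I$.

The *block constraint* of $(i,\beta)$ has the variables $\alpha_{I,i}$ with $I$ in the block. Its value is

$$\sum_{E'}\ \prod_{(u,v)\in E'}y_{\mathrm{type}(u,v)} .$$

Here $E'$ ranges over the sets of level-$i$ entries that touch exactly the rows and columns marked by these variables.

Expand the partition function. The sets $E'$ determine the marks. Therefore the nonzero terms correspond one-to-one to the configurations with the following properties:

- the level-$i$ entries of $E$ touch $u_{I,i}$ rows and $s_{I,i}$ columns at each $I$;
- $\xi$ equals 1 on $U$;
- all late entries of $E$ have their rows in $U'$.

A configuration with histogram $j'$ contributes its sign times $\prod_rz_r^{\tau_r(x)}\prod_Sy_S^{j'_S}$.

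Now multiply by $(-1)^{|U\setminus U'|}$ and sum over $U'\subseteq U$. By inclusion–exclusion, this retains the configurations whose late entries touch exactly the rows of $U$. After summing over the other data, Step 2 shows that every configuration with histogram $j$ occurs exactly once. So $Z_j$ is the sum of the coefficients of the monomials with $y$-exponents $j$ and with $z$-exponents in the three given intervals.

*Step 4.* By (2), the width of $\alpha_{I,i}$ is at most the load of $I$. A block has $|G|/2^\kappa$ positions, so a block constraint has width at most

$$B=10h/2^\kappa .$$

A position constraint has width at most $10\ell h/|G|\le B$, because $\ell\le2^\kappa$ and $|G|\ge2^{2\kappa}$.

Let $\Lambda_i$ be the total width of the variables of level $i$. The load bound gives $\Lambda_i\le9h$. Moreover, these variables together select at most $N_i$ rows and at most $N_i$ columns. Hence

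$$\Lambda_i\le2N_i\log(10en/N_i)=O\big(h(3/4)^i(i+\log(n/h))\big).$$

The first estimate gives $\sum_i\Lambda_i\le9h\ell=O(h\log(2+1/\delta))$. Alternatively, use the first estimate for $i\le\lceil3\log(2+\log(n/h))\rceil$ and the second for larger $i$. The larger levels contribute $O(h)$, so $\sum_i\Lambda_i=O(h\log(2+\log(n/h)))$.

Each variable lies in two constraints. The total width is therefore at most $Ch\lambda$ for an absolute constant $C\ge10$. Since $Ch\lambda/B\ge2^\kappa$, the Ring CSP Theorem uses

$$2^{O(h\lambda/\sqrt\kappa)}=2^{O(\Phi(h))}$$

operations.

To keep the ring elements short, we substitute integers for the indeterminates and recover the coefficients by interpolation. The degree is at most $6hn$ in each $y_S$ and at most $|F|$ in each $z_r$. Thus $(6hn+1)^{2^\rho}(|F|+1)^3$ substitutions suffice, which is affordable up to a polynomial factor. Each resulting partition function is an integer with polynomially many bits. We compute it exactly modulo a power of two of sufficiently large polynomial bit length.

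Finally, all tables can be built in $O^*(2^{O(B)})$ time. A position constraint is evaluated by listing its summands, using (2). A block constraint is evaluated by inclusion–exclusion over its marked rows and columns, of which there are at most $B$. Each term is then a product of factors $1+y_S$. The factor $2^{O(B)}$ is affordable. □

The second function counts the $x\in\mathcal X$ satisfying two systems $Ax=b$ and $A'x=b'$ over $\mathbb F_2$. The matrix $A$ has at most $6h$ rows, each with at most $2Q^4$ entries. We pad this system with trivial equations to exactly $6h$ rows. The matrix $A'$ has $O(h/\log n)$ rows, which may be arbitrary.

---

Function *Count*$(\mathcal X,A,b,A',b')$
1. Let $A_0$ be $A$ with every column having more than $Q^5$ entries replaced by zero.
2. For each profile $W$, perform steps 3–5. Return the sum of the resulting counts.
3. Find a balanced placement in which $A_0$ has at most $13hQ^4/|G|^2$ entries for each pair of positions.
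4. Apply Theorem 2 to $A_0$. Add $A-A_0$ to the low-rank part, obtaining $A=L+R$. Find a rank factorization $R=R_1R_2$.
5. For every vector $g$, use *Local* to count the $x\in\mathcal X_W$ with $Lx=b+R_1g$, $R_2x=g$ and $A'x=b'$.

Figure 2: Function *Count*

---

**Theorem 4.** Function *Count* returns the required count in $O^*(2^{O(\Phi(h))})$ time.

Proof. The sets $\mathcal X_W$ partition $\mathcal X$, and there are $2^{O(\sqrt n\log n)}$ profiles.

*Step 3.* Give the at most $4\sqrt n$ groups independent uniform positions. A pair of positions receives at most $12hQ^4/|G|^2$ entries of $A_0$ in expectation. The expected load of a position is at most $9h/|G|$.

Every row and column of $A_0$ has at most $Q^5$ entries, and $w_v\le\lceil\log n\rceil$. So moving one group changes any of these quantities by at most $n^{0.51}$. By the bounded differences inequality (McDiarmid 1989), the probability that a given quantity exceeds its mean by $h/|G|^2\ge n^{0.89}$ is at most

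$$\exp\Big(-\frac{2n^{1.78}}{4\sqrt n\,n^{1.02}}\Big)=\exp(-n^{0.26}/2).$$

A union bound over the $|G|^2+|G|$ quantities shows that a suitable placement exists. We find one by trying all $2^{O(\sqrt n\log n)}$ placements.

*Step 4.* Step 1 changes at most $12h/Q$ columns. Since $e^{-\rho/8}\le Q^{-5}$,

$$\operatorname{rank}R\le12h/Q+13hQ^4e^{-\rho/8}\le25h/\log n .$$

*Step 5.* Each $x$ determines $g=R_2x$. For this $g$, the equation $Ax=b$ is equivalent to $Lx=b+R_1g$.

The systems $R_2x=g$ and $A'x=b'$ have $O(h/\log n)$ equations together. Their indicator is the average of $2^{O(h/\log n)}$ functions $\pm(-1)^{\sigma\cdot x}$, one for each linear combination of the equations. Each such function gives one call to *Local*. The total number of calls is affordable, and Theorem 3 completes the proof. □

## Algorithm #XSAT

The main algorithm removes long clauses by branching. It then replaces the remaining parity equations by a system that *Count* can handle. It uses *Count* itself to select the new equations, so no randomness is needed. Put

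$$D=Q\log n=\frac{n\log^2n}{h},\qquad d=\lceil n/D\rceil .$$

In Figure 3, $\pi$ is a partial assignment, initially empty. The polytope $P$, the weights and all parameters belong to the original input and stay fixed during the recursion.

---

Algorithm #XSAT$(F,k,\pi)$

Case 1: $P$ is empty. Return 0.

Case 2: $n<n_0$ or $\delta>10^{-4}$. List the assignments with $w(x)\le h$, and return the number that are counted by $M(F,k)$.

Case 3: A clause $C$ has more than $D$ unassigned variables. Return the sum of #XSAT$(F,k,\pi')$ over the extensions $\pi'$ of $\pi$ to the variables of $C$ for which $s_C=1$.

Case 4: Otherwise, do the following.
1. Let $\mathcal X$ consist of the assignments that extend $\pi$, satisfy $w(x)\le h$ and $\sum_Cs_C(x)=m$, and make at most $k$ original variables true.
2. Substitute $\pi$ into the equations $s_C(x)\equiv1\pmod2$. Return 0 if they are inconsistent. Otherwise keep an equivalent subset $f_1(x)=\dots=f_r(x)=0$ with $r\le n$.
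3. Choose distinct nonzero $\gamma_1,\dots,\gamma_r$ in the field of order $2^{\lceil\log(n+1)\rceil}$. Let $A'x=b'$ express, over $\mathbb F_2$, the equations $\sum_if_i(x)\gamma_i^{\,q}=0$ for $1\le q\le d$.
4. Start with an empty system $Ax=b$ and repeat $6h$ times: among all sums of at most $\lceil D\rceil$ of the equations $f_i=0$, append one that minimizes the resulting value of *Count*.
5. Return *Count*$(\mathcal X,A,b,A',b')$.

Figure 3: #XSAT Algorithm

---

**Theorem 5.** For every formula $F$ and every $0\le k\le n$, Algorithm #XSAT computes $M(F,k)$ deterministically in $O^*(2^{O(\Phi(H))})$ time, where $H$ is the entropy of $(F,k)$ and $\Phi$ is given by (1).

Proof. We treat the four cases in turn.

Case 1: There is no model to count, and linear programming detects this in polynomial time.

Case 2: The answer is correct by Theorem 1, and the time is $O^*(2^{3h})$. Either $n$ is bounded, or $\sqrt\delta>1/100$ and so $h=O(\Phi(h))$.

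Case 3: An assignment of the variables of $C$ with $s_C=1$ is determined by its true literal. There are therefore at most $2n$ branches, and they partition the models extending $\pi$. The recursion has depth at most $n/D=h/\log^2n$. So the branching tree has $2^{O(h/\log n)}$ nodes, which is affordable.

Case 4: By Theorem 1 and the Parity Principle, we must count the $x\in\mathcal X$ for which $f(x)=(f_1(x),\dots,f_r(x))$ is zero. These assignments satisfy every equation introduced in steps 3 and 4.

Call $x\in\mathcal X$ *bad* if $f(x)\ne0$ but $x$ satisfies $A'x=b'$ and the current system $Ax=b$. At the start of step 4 there are at most $2^{3h}$ bad assignments. By the Vandermonde determinant, any $d$ or fewer of the vectors $(\gamma_i,\dots,\gamma_i^d)$ are linearly independent. Hence $f(x)$ has more than $d$ nonzero coordinates for every bad $x$.

Suppose a bad assignment exists. Draw $\lceil D\rceil$ indices independently and uniformly from $\{1,\dots,r\}$, keep each with probability $1/2$, and add the corresponding equations. Fix a bad $x$. With probability at least $1-(1-d/n)^D\ge1-1/e$, some drawn index $i$ has $f_i(x)=1$. Given this, $x$ violates the sum with probability $1/2$.

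It follows that some candidate in step 4 removes at least a fraction $(1-1/e)/2>0.3$ of the bad assignments. No candidate removes an assignment with $f(x)=0$, so the candidate minimizing *Count* does at least as well. After $6h$ rounds, at most $2^{3h}0.7^{6h}<1$ bad assignments remain. Thus step 5 returns the correct answer.

We check that Theorem 4 applies to every call. The set $\mathcal X$ is defined by the weight bound and three tallies. Each $f_i$ has at most $D$ variables, so a row of $A$ has at most $D\lceil D\rceil\le2Q^4$ entries. The matrix $A'$ has $d\lceil\log(n+1)\rceil=O(h/\log n)$ rows. The number of calls is at most $6h(n+1)^{\lceil D\rceil}+1$, which is affordable because $D\le Q^2$.

Altogether the time is $O^*(2^{O(\Phi(h))})$. Since $H\le h\le13H$, replacing $h$ by $H$ changes each of $h$, $\delta$ and $\lambda$ by at most a constant factor. Hence $\Phi(h)=O(\Phi(H))$. □

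**Theorem 6.** The following bounds hold deterministically.

1. For every formula, $M(F)$ can be computed in $O^*(2^{O(n\sqrt{\log\log n/\log n})})$ time.
2. If $H\ge n^{1-o(1)}$, then $M(F,k)$ can be computed in $O^*(2^{o(H)})$ time.
3. If $n^{1-o(1)}\le k\le n$, then $M(F,k)$ can be computed in $O^*((en/k)^{o(k)})$ time. The same bound holds for $M(F)$ if at most $k$ clauses together contain every variable.

Proof. For the first bound, write $H=n/a$ with $a\ge1$. Then

$$\Phi(H)\le\frac na\,\log(2+\log a)\sqrt{\frac{\log a+\log\log n}{\log n}}=O\Big(n\sqrt{\frac{\log\log n}{\log n}}\Big).$$

For the second, we have $\Phi(H)\le H\sqrt\delta\log(2+1/\delta)$, with $\delta$ evaluated at $H$. This is always $O(H)$. It is $o(H)$ when $H\ge n^{1-o(1)}$, because then $\delta=o(1)$.

For the third, in either situation we can choose one literal of each variable so that the chosen literals have total value at most $k$ in every fractional model. The function $\mathrm{ent}$ is invariant under negation and is bounded by $p\log(e/p)$, which is increasing and concave on $[0,1]$. So the entropy is at most $H^*=k\log(en/k)$. If $H\le H^*/\log n$, then $\Phi(H)=O(H)=o(H^*)$. Otherwise $H\ge n^{1-o(1)}$, and the second bound applies. □

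## Conclusion

We have bounded the running time of #XSAT in terms of the entropy $H$ of its fractional models. The algorithm combines a short parity system and a local-plus-low-rank decomposition with Gaspers's Ring CSP algorithm. It is subexponential in $H$ whenever $H\ge n^{1-o(1)}$. In the worst case it reduces the exponent of Chen et al. by a factor of order $\sqrt{\log\log n}$.

We do not obtain time $O^*(2^{o(H)})$ when $H\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. We also leave open whether the worst-case exponent can be lowered to $O(n/\sqrt{\log n})$.
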